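# Extreme conditional quantiles with a Gini-type estimated distance: a logarithmic bias, its effect on coverage and its removal by ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2020) builds a confidence interval for an extreme conditional quantile from nearest neighbors. They are selected along a direction that minimizes a Gini-type dispersion of the covariates attached to the $m$ largest of $n$ responses. We ask whether the interval keeps its level once this direction is estimated. The dimension is fixed and the covariate has a positive Lipschitz density on a convex body. The conditional tail is of Pareto type and depends on a linear projection, the tail index has non-degenerate interior maxima, and $m$ grows like a power of $n$.

In the first part, under conditions on the slices, the penalty and the Pareto approximation, we show that the error on the direction, multiplied by $\ln(n/m)$, converges to an explicit vector. This vector can be non-zero even for a uniform covariate on a square. In that case, for polynomially small levels and the usual numbers of neighbors, the coverage probability tends to 0 at almost every point where the tail index has a non-zero derivative.

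In the second part, the projections are replaced by their ranks. With a small enough truncation constant and a second-order condition, the new estimator is asymptotically normal at the rate $\{m\ln(n/m)\}^{1/2}$, for any finite number of maxima and without a linearity condition. For a suitable $m$ it attains the minimax rate, logarithmic factor included. It restores the coverage when the number of neighbors is not too small.

**Keywords:** Extreme conditional quantiles, confidence interval, dimension reduction, Gini mean difference, ranks.

## 1 Introduction

Let $Y$ be a real response, $X$ a covariate in $\mathbb R^p$ and $S(y\mid x):=\mathbb P(Y>y\mid X=x)$. In risk studies, for instance of ozone peaks given other pollutants, one needs the quantile $Q(\alpha\mid x_0):=\inf\{y;\ S(y\mid x_0)\le\alpha\}$ for a small $\alpha$. Gardes [7] proposed a confidence interval whose endpoints are two order statistics of the responses of the nearest neighbors of $x_0$. He proved that it is asymptotically exact for a fixed distance satisfying a bias condition.

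To cope with the dimension, he assumes as in [6] that the tail of $Y$ depends on $X$ only through an index, typically $b_0^\top X$, and he measures distances along $b_0$. The largest responses tend to occur near the hyperplanes on which the tail is heaviest. The direction $b_0$ is therefore estimated by minimizing, slice by slice, the Gini mean difference of their projected covariates. It is shown in [7] that the population criterion at $b_0$ tends to zero. The estimator itself, and the interval that uses it, are studied by simulation.

Other estimators of a tail direction are available. Aghbalou et al. [1] use inverse regression, under the linearity condition of Li [13], and obtain the rate $m^{1/2}$ with $m$ extremes. Bousebata et al. [3] apply partial least squares in an inverse model. Gardes and Podgorny [8] and Yoshida [18] consider models in which only the tail index is reduced, and the latter obtains the rate $m^{1/2}$ by penalized likelihood. As far as we know, no limit theory exists for the Gini-type estimator.

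Consistency does not settle the question of coverage. An error $\epsilon$ on the direction changes the exceedance probabilities of the neighbors by factors of order $\exp\{|\epsilon|\ln(1/\alpha)\}$. An error of order $1/\ln n$ is thus exactly the size that starts to matter.

Our first contribution is to show that, under the conditions of Section 2, the Gini-type estimator has a deterministic error on precisely this scale. We compute it (Theorem 1) and deduce that, when it is not zero, the coverage probability tends to 0 at typical points (Theorem 2).

Our second contribution is a correction that needs no smoothing: compute the dispersion on ranks. The concentration of the covariates of the extremes, which is known to slow down tail index regression [19], then becomes an advantage. The rate is $\{m\ln(n/m)\}^{1/2}$ (Theorem 3), it yields the exact minimax rate (Theorem 4), and the coverage can be recovered (Corollary 1).

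Two ideas are borrowed. Minimizing a Gini mean difference of residuals is Jaeckel's rank regression [11], and the use of pairs with similar responses is close to contour regression [14]. Ranks of the index are known to remove the need for a linearity condition when the link is monotone; see Han [10] and Cavanagh and Sherman [4]. Here the link is not monotone.

Section 2 deals with the procedure of [7] and Section 3 with its rank version. Section 4 lists some limitations. The proofs are in Section 5.

## 2 Asymptotic behavior of the Gini-type procedure

### 2.1 Model and definitions

We observe $n$ independent copies of an absolutely continuous pair $(X,Y)$, and $p\ge2$ is fixed. Let $\Theta_p$ be the set of unit vectors whose coordinates have a positive sum, and let $b_0\in\Theta_p$. Put $Z:=b_0^\top X$, with range $[z_-,z_+]$ and density $f_Z$, and $W:=X-Zb_0$. Write $m:=\lfloor n\beta_n\rfloor$. The following conditions are in force throughout.

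**(A1)** The density $f$ of $X$ is positive and Lipschitz on a convex body $\mathcal X$, and zero elsewhere.

**(A2)** For a positive Lipschitz function $\ell$ and a positive $C^2$ function $\xi$ on $\mathbb R$,
$$S(y\mid x)=\ell(b_0^\top x)\,y^{-1/\xi(b_0^\top x)}\{1+r(y,x)\},\qquad y\ge1,\ x\in\mathcal X,$$
where $A(y):=\sup\{|r(y',x)|;\ y'\ge y,\ x\in\mathcal X\}\to0$ as $y\to\infty$.

**(A3)** On $[z_-,z_+]$, the function $\xi$ attains its maximum $\xi_*$ at finitely many points $z_1,\dots,z_J$. They are interior and $\xi''(z_j)<0$.

**(A4)** $\beta_n=n^{-\nu+o(1)}$ for some $\nu\in(0,1)$.

Condition (A2) implies condition (TCI) of [7], where the choice $\beta_n=5/(3\sqrt n)$ is made. We set
$$a:=\xi_*/\xi,\qquad \mu(z):=\mathbb E(W\mid Z=z),\qquad\Sigma(z):=\mathrm{Cov}(W\mid Z=z).$$
Matrices are inverted on $b_0^\perp$, where $\Sigma(z)$ is positive definite for $z\in(z_-,z_+)$.

Let $X_{(i)}$ be the concomitant of the order statistic $Y_{n-i,n}$. We call $X_{(0)},\dots,X_{(m-1)}$ the *extreme points*. Fix $H\ge1$ and $\lambda\ge0$. For a direction $b$, cut $\mathcal X$ into $H$ slices at the sample quantiles of orders $1/H,\dots,(H-1)/H$ of $b^\top X_1,\dots,b^\top X_n$. In each slice containing extreme points, average $|b^\top(X_{(i)}-X_{(j)})|$ over all ordered pairs of them, diagonal included. Let $\Gamma(b)$ be the sum of these averages and $\mathcal O(b)$ the number of such slices. The estimator of [7, eq. (12)] is
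$$\widehat b:=\mathop{\arg\min}_{b\in\Theta_p}\ \{\Gamma(b)+\lambda\,\mathcal O(b)\}.$$
Here and below, any measurable choice within $1/n$ of the infimum is allowed.

For $\gamma\in(0,1)$ and a binomial $(k,\alpha_n)$ variable $\mathrm{Bin}$, let $\mathcal L$ be the largest $j$ with $\mathbb P(\mathrm{Bin}>k-j)\le(1-\gamma)/2$. Let $\mathcal R$ be the smallest $j$ with $\mathbb P(\mathrm{Bin}>k-j)\ge(1+\gamma)/2$. Select the $k$ observations with the smallest values of $|b^\top(X_i-x_0)|$. The interval $\mathrm{CI}(k,b)$ of [7] runs from the $\mathcal L$-th to the $\mathcal R$-th smallest of their responses.

### 2.2 Main results

Let $\zeta_h$ be the quantile of order $h/H$ of $Z$ and $I_h:=[\zeta_{h-1},\zeta_h]$. The next condition is a non-degenerate form of condition (10) in [7].

**(S)** For each $h$, the function $\xi$ has a unique maximizer $z_h^*$ on $I_h$, and $\nu a(z_h^*)\ne1$. Moreover, one of the following holds:

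- *peak slice:* $z_h^*$ is interior to $I_h$, $\xi''(z_h^*)<0$ and $\mu$ is differentiable at $z_h^*$;
- *edge slice:* $z_h^*\in\{\zeta_1,\dots,\zeta_{H-1}\}$ and $\xi'(z_h^*)\neq0$.

A slice is called *active* if $\nu a(z_h^*)<1$. The set $\mathcal H$ of active peak slices is not empty, by (A3). To control the penalty we assume:

**(P)** Either $\lambda=0$, or $\xi>\nu\xi_*$ on $[z_-,z_+]$, or $\xi$ is increasing and then decreasing on $[z_-,z_+]$.

**Theorem 1** *Assume (A1)–(A4), (S), (P) and $A(y)=o\{(\ln y)^{-1/2}\}$. With $\kappa_h^*:=a''(z_h^*)$,*
$$\ln(1/\beta_n)\,(\widehat b-b_0)\xrightarrow{\ \mathbb P\ }\Delta:=-\Big(\sum_{h\in\mathcal H}(\kappa_h^*)^{1/2}\,\Sigma(z_h^*)\Big)^{-1}\sum_{h\in\mathcal H}(\kappa_h^*)^{-1/2}\,\mu'(z_h^*).$$

For a unimodal $\xi$, the limit is $\Delta=\{\xi_*/\xi''(z_1)\}\,\Sigma(z_1)^{-1}\mu'(z_1)$. It depends neither on $H$ nor on $\lambda$.

The function $\mu$ is locally Lipschitz (Lemma 1). By Eaton's characterization [5], it is constant for every direction only if $X-\mathbb EX$ is spherically symmetric. For any other design, there is thus a direction, and a set of peak locations of positive measure, for which $\Delta\neq0$. The estimator needs no linearity condition to be consistent, but a condition of that kind reappears at the order $1/\ln n$.

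We now turn to the interval, under the following condition.

**(Q)** The point $x_0\in\mathcal X$ satisfies $z_0:=b_0^\top x_0\in(z_-,z_+)$, the function $S(\cdot\mid x_0)$ is continuous, and $\alpha_n=n^{-\nu'+o(1)}$ with $\nu'\in(0,1]$.

Put $y_n:=Q(\alpha_n\mid x_0)$ and
$$\Xi(x_0):=\mathbb E\Big[\exp\Big\{-\frac{\nu'}{\nu}\,\frac{\xi'(z_0)}{\xi(z_0)}\,\Delta^\top(X-x_0)\Big\}\ \Big|\ Z=z_0\Big].$$

**Theorem 2** *Under the conditions of Theorem 1, assume (Q), $\xi'(z_0)\ne0$ and $k_n\alpha_n/\ln n\to\infty$.*

*i) If $k_n\ln n/n\to0$, the number of selected responses exceeding $y_n$, divided by $k_n\alpha_n$, converges in probability to $\Xi(x_0)$. If in addition $\Xi(x_0)\ne1$, then*
$$\mathbb P\{\mathrm{CI}(k_n,\widehat b)\ni y_n\}\to0 .$$

*ii) If $\Xi(x_0)>1$, then with probability tending to 1 the intervals $\mathrm{CI}(k,\widehat b)$, $k_n\le k\le n$, all lie above $y_n$.*

*iii) If $\Delta\ne0$, then $\Xi(x_0)\neq1$ for almost every $x_0$ such that $\xi'(z_0)\neq0$.*

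By ii), no data-driven choice of $k$ in this range helps at such points. When $\Xi(x_0)<1$, the interval in i) lies below the quantile, so that the risk is underestimated. There is no conflict with Theorem 1 of [7], which concerns a fixed distance.

### 2.3 Illustration on an explicit example

We take the design and the tuning of setting $(S_2)$ in [7]. Thus $X$ is uniform on $[-5,5]^2$, $b_0=(1,2)^\top/\sqrt5$, $H=20$, $\lambda=1$, $\beta_n=5/(3\sqrt n)$ and $\alpha_n=[n^{-3/10}\ln n]^3/14$. We choose the exact single-index model
$$S(y\mid x)=y^{-1-(x_1+2x_2-1/2)^2/200},\qquad y\ge1,$$
which satisfies (A1)–(A4), (S) and (P).

Let $e:=(2,-1)^\top/\sqrt5$. Given $Z=z$ with $|z|<\sqrt5$, the coordinate $X_1$ is uniform on $[-5,5]$ and $e^\top W=(\sqrt5X_1-z)/2$. Hence $\mu'=-e/2$, $\Sigma=125/12$, $a''=1/20$ and
$$\Delta=0.96\,e .$$
On the line $x_1+2x_2=3$, we get $\Xi(x)=e^{-\theta x_1}\sinh(5\theta)/(5\theta)$ with $\theta=0.108/1.03125$. In particular $\Xi(1,1)\approx0.94$ and $\Xi(-3,3)\approx1.43$.

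With $k_n=\lfloor n^{0.92}\rfloor$, the coverage at both points tends to $\gamma$ when $b_0$ is used and to 0 when $\widehat b$ is used. The two factors are moderate, so the loss only shows when $k_n\alpha_n$ is large.

## 3 Selection of the nearest neighbors with ranks

### 3.1 Definition and main result

The bias has a simple origin. Tilting $b_0$ by $\epsilon\perp b_0$ moves the projection of $X$ by $\epsilon^\top W$, whose conditional mean depends on $Z$. To first order, the same tilt moves the *rank* of the projection by $f_Z(Z)\,\epsilon^\top\{W-\mu(Z)\}$, whose conditional mean is zero.

Let $\widehat F_b$ be the empirical distribution function of $b^\top X_{(m+1)},\dots,b^\top X_{(n-1)}$. For $\tau\in(0,\infty]$, let $K(v):=\int_0^v(1-s/\tau)_+\,ds$. We define
$$\widetilde b:=\mathop{\arg\min}_{b\in\Theta_p}T(b),\qquad T(b):=\frac1{m^2}\sum_{i,j=0}^{m-1}K\big(|\widehat F_b(b^\top X_{(i)})-\widehat F_b(b^\top X_{(j)})|\big).$$
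For $\tau=\infty$, this is the direction that puts the fewest ordinary observations between two extreme ones, on average over pairs. A finite $\tau$ replaces the slices, by preventing distinct peaks from being compared.

Put $\kappa_j:=a''(z_j)$ and let $\omega_j$ be proportional to $f_Z(z_j)\ell(z_j)\kappa_j^{-1/2}$, with $\sum_j\omega_j=1$. Define
$$M_1:=\sum_{j=1}^J\omega_j^2f_Z(z_j)\kappa_j^{1/2}\Sigma(z_j),\qquad M_2:=\sum_{j=1}^J\omega_j^3f_Z^2(z_j)\Sigma(z_j).$$
Finally, let $A_n:=A(u_n)$, where $\mathbb P(Y>u_n)=2\beta_n$.

**Theorem 3** *Assume (A1)–(A4). There is $\tau_0>0$, with $\tau_0=\infty$ if $J=1$, such that for every fixed $\tau\le\tau_0$,*
$$|\widetilde b-b_0|=O_{\mathbb P}\Big(\frac{m^{-1/2}+A_n}{\sqrt{\ln n}}\Big).$$
*If moreover $\sqrt mA_n\to0$, then*
$$\sqrt{m\ln(1/\beta_n)}\,(\widetilde b-b_0)\xrightarrow{\ d\ }\mathcal N\Big(0,\ \frac\pi3M_1^{-1}M_2M_1^{-1}\Big).$$

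For $J=1$, the covariance matrix is $(\pi/3)\{\xi_*/|\xi''(z_1)|\}\Sigma(z_1)^{-1}$. The constant $\pi/3$ is the usual one for Wilcoxon regression with Gaussian errors. In the example of Section 2.3, the error drops from the order $1/\ln n$ to the order $n^{-1/4}(\ln n)^{-1/2}$, with the same extreme points.

### 3.2 Optimality

Fix $f$, $\xi$ and $b_0$ satisfying (A1) and (A3). Let $\mathcal B\subset\Theta_p$ be a closed neighborhood of $b_0$, so small that (A3) holds with the same $z_j$ for all directions in $\mathcal B$. For $\rho>0$, let $\mathcal P_\rho$ be the set of distributions with design $f$ that satisfy (A2) with this $\xi$, with $\ell\equiv1$, with some direction $b\in\mathcal B$, and with $A(y)\le y^{-\rho/\xi_*}$. Put
$$\delta_n:=(\ln n)^{-1/2}\big(n/\sqrt{\ln n}\big)^{-\rho/(1+2\rho)}.$$

**Theorem 4** *i) If $m\asymp(n/\sqrt{\ln n})^{2\rho/(1+2\rho)}$ and $\tau$ is small enough, then $|\widetilde b-b|=O_{\mathbb P}(\delta_n)$ uniformly on $\mathcal P_\rho$.*

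*ii) There is $c>0$ such that, for large $n$, every estimator $\check b$ based on the whole sample satisfies*
$$\sup_{\mathcal P_\rho}\mathbb P(|\check b-b|\ge c\delta_n)\ge1/4 .$$

The lower bound holds although $f$ and $\xi$ are known, while $\widetilde b$ uses neither. The power of $n$ is the one found by Hall and Welsh [9] for a tail index. The direction is easier to estimate by a power of $\ln n$.

### 3.3 Behavior of the confidence interval

**Corollary 1** *Assume (A1)–(A4), (Q) and $\tau\le\tau_0$. If*
$$\frac{k_n\alpha_n}{\ln^2n}\to\infty,\qquad k_n\alpha_n\Big\{\Big(\frac{k_n\ln n}{n}\Big)^2+A^2(y_n)\Big\}\to0\tag{1}$$
*and $(m^{-1/2}+A_n)\sqrt{\ln n}=o(k_n/n)$, then $\mathbb P\{\mathrm{CI}(k_n,\widetilde b)\ni y_n\}\to\gamma$.*

The two conditions in (1) correspond to conditions (4) and (5) of [7] for the true direction. The sample is not split. All the conditions hold in the example of Section 2.3.

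## 4 Concluding remarks

Under our conditions the Gini-type estimator is consistent, but its interval can fail, and ranks remove the cause of the failure. Three limitations should be kept in mind.

1) Like condition (H1) of [7], condition (A3) requires interior maxima. Monotone tail indices are not covered. Neither are Models 1 and 2 of [7], whose tail index is largest on the boundary.

2) The dimension is fixed and the index is linear. The results concern global minimizers, and nothing is claimed about the algorithm used to compute them.

3) The choice of $m$ in Theorem 4 depends on $\rho$, and $\tau_0$ depends on the distribution when $J>1$. Data-driven choices are not studied.

## 5 Proofs

### 5.1 Preliminary results

The letters $c$, $C$ and $\eta$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to 1. We write $x=zb_0+w$. Directions near $b_0$ are written $b_\epsilon:=(b_0+\epsilon)/(1+|\epsilon|^2)^{1/2}$ with $\epsilon\perp b_0$, and $\widehat\epsilon$, $\widetilde\epsilon$ correspond to $\widehat b$, $\widetilde b$. Let $\vartheta_b$ be the norm of the projection of $b$ on $b_0^\perp$. On $\Theta_p$, a small $\vartheta_b$ implies $b=b_\epsilon$ with $|\epsilon|\le2\vartheta_b$.

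**Conditioning.** Let $u:=Y_{n-m,n}$ and $t:=\ln u/\xi_*$. Laplace's method gives $\mathbb P(Y>y)\asymp y^{-1/\xi_*}(\ln y)^{-1/2}$. Hence, w.h.p., $u\ge u_n$ and $e^{-t}t^{-1/2}\asymp\beta_n$, so that $t\sim\ln(1/\beta_n)\sim\nu\ln n$. We argue conditionally on such a value of $u$ and write $A:=A(u)$.

Given $u$, the extreme points, put in random order, are an i.i.d. sample from the law $P_u$ of $X$ given $Y>u$. The points $X_{(m+1)},\dots,X_{(n-1)}$, put in random order, are an independent i.i.d. sample from the law $\Pi$ of $X$ given $Y\le u$.

The density of $P_u$ is at most $C\sqrt t\sum_je^{-ct(z-z_j)^2}\mathbb I\{|w|\le C\}$. Integrating first in $w$, we get for every unit vector $b$ and every interval $I$ of length $|I|$,
$$P_u(b^\top X\in I)\le C|I|/\vartheta_b.\tag{2}$$

**Empirical processes.** Let $\widehat P$ be the empirical measure of $N\le n$ i.i.d. points with law $P$. We use two standard facts.

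**(V1)** With probability at least $1-1/n$, simultaneously for all sets $B$ of a Vapnik–Chervonenkis (VC) class,
$$|\widehat P(B)-P(B)|\le C\big\{\sqrt{P(B)\ln n/N}+\ln n/N\big\};$$
see [2, Section 5]. We only apply this to Boolean combinations of a bounded number of half-spaces.

**(V2)** For a VC-subgraph class with envelope $F$, one has $\mathbb E\sup_\phi|(\widehat P-P)\phi|\le C(PF^2/N)^{1/2}$; see [17, Theorems 2.6.7 and 2.14.1]. The same bound holds for $U$-statistics of order two, since they are averages of means over disjoint pairs.

Let $f_z(w):=f(zb_0+w)$ and $d(z):=\min(z-z_-,z_+-z)$.

**Lemma 1** *For $z\in(z_-,z_+)$ and $l>0$,*
$$\int\sup_{|z'-z|\le l}|f_{z'}(w)-f_z(w)|\,dw\le C\min\{1,l/d(z)\}.$$

**Proof –** We may assume $l\le d(z)/2$. Let $\mathcal X_z\subset b_0^\perp$ be the section of $\mathcal X$ at $z$, and let $\mathbb B$ be the unit ball of $b_0^\perp$. Contracting $\mathcal X$ toward a point where $Z=z_-$ or $Z=z_+$ shows that the sections at levels in $[z-l,z+l]$ are within Hausdorff distance $\varrho:=Cl/d(z)$ of each other.

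The set $\mathcal X_{z-l}\cap\mathcal X_{z+l}$ is contained in all these sections, so the integrand is $O(l)$ on it. Elsewhere the integrand is bounded, and it vanishes outside $\mathcal X_z+\varrho\mathbb B$, which is contained in $\mathcal X_{z\pm l}+2\varrho\mathbb B$. By Steiner's formula [15], the sets $(\mathcal X_{z\pm l}+2\varrho\mathbb B)\setminus\mathcal X_{z\pm l}$ have volume $O(\varrho)$. ■

In particular, on $(z_-,z_+)$, the law of $W$ given $Z=z$ is continuous in $z$, and $f_Z$ and $\mu$ are locally Lipschitz.

The next lemma gives the curvature of both criteria. For $v\ne0$ we use the identity (see Knight [12])
$$|v+e|-|v|=e\,\mathrm{sign}(v)+\Lambda(v,e),\qquad\Lambda(v,e):=2(|e|-|v|)_+\,\mathbb I\{ev<0\}.\tag{3}$$
Let $I$ be either $[z_-,z_+]$ or a peak slice $I_h$. In the second case, $z_j$, $\kappa_j$ and $\omega_j$ stand for the single triple $z_h^*$, $\kappa_h^*$ and $1$. Let $P_{u,I}:=P_u(\cdot\mid Z\in I)$.

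A bar on a law means that the remainder $r$ in (A2) is set to zero. The density of $P_{u,I}$ with respect to $\bar P_{u,I}$ is $1+O(A)$. Under $\bar P_{u,I}$, the law of $W$ given $Z$ is the same as under $\mathbb P$.

Put $\chi(z):=f_Z(z)\{1-\ell(z)e^{-ta(z)}\}/\mathbb P(Y\le u)$. We consider two cases:

(a) $V:=Z$, $D:=W$ and $\chi_j:=1$;

(b) $V:=\int_{z_-}^Z\chi$, $D:=\chi(Z)\{W-\mu(Z)\}$ and $\chi_j:=f_Z(z_j)$.

With primes denoting an independent copy under $P_{u,I}$, let $R(\epsilon):=\mathbb E\Lambda(V-V',\epsilon^\top(D-D'))$.

**Lemma 2** *In both cases the density of $V$ is at most $C\sqrt t$. Moreover:*

*i) For each $C_1$ there is $c>0$ such that, for large $t$, $R(\epsilon)\ge c\sqrt t|\epsilon|^2$ whenever $|\epsilon|\le C_1t^{-1/2}$.*

*ii) Uniformly for $|\epsilon|=o(t^{-1/2})$,*
$$R(\epsilon)=\{1+o(1)\}\sqrt{t/\pi}\,\sum_j\omega_j^2\chi_j\kappa_j^{1/2}\,\epsilon^\top\Sigma(z_j)\epsilon.$$

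**Proof –** Since $\Lambda\ge0$, we may work under $\bar P_{u,I}$. The density of $Z$ is then proportional to $f_Z\ell e^{-ta}$ on $I$. In case (b), the factor $f_Z$ cancels in the density of $V$.

Let $v_j$ be the value of $V$ at $z_j$, and let $\phi_j$ be the $\mathcal N(0,\chi_j^2/\kappa_j)$ density. In both cases $|V-v_j|\le C|Z-z_j|$. By Laplace's method, the density $\psi_t$ of $V$ satisfies
$$\psi_t(v)\le C\sqrt t\sum_je^{-ct(v-v_j)^2},\qquad t^{-1/2}\psi_t(v_j+s/\sqrt t)\to\omega_j\phi_j(s),\tag{4}$$
the convergence being locally uniform in $s$.

Write $\epsilon=|\epsilon|e$ and substitute $v'=v-|\epsilon|\sigma$. By homogeneity of $\Lambda$,
$$R(\epsilon)=|\epsilon|^2\iint\psi_t(v)\psi_t(v')\,\mathbb E\big[\Lambda(\sigma,e^\top(D-D'))\mid V=v,V'=v'\big]\,d\sigma\,dv .$$
Since $D$ is bounded, the conditional expectation is bounded and vanishes for $|\sigma|>C$.

Consider a sequence along which $e\to e_\infty$ and $\sqrt t|\epsilon|\to\varrho<\infty$. Let $W_j,W_j'$ be independent with the law of $W$ given $Z=z_j$. By (4), Lemma 1 and dominated convergence,
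$$\frac{R(\epsilon)}{\sqrt t|\epsilon|^2}\to\sum_j\omega_j^2\iint\phi_j(s)\phi_j(s-\varrho\sigma)\,\mathbb E\Lambda\big(\sigma,\chi_je_\infty^\top(W_j-W_j')\big)\,d\sigma\,ds .$$
The limit is positive, which gives i) by compactness. For $\varrho=0$, the identities $\int\Lambda(\sigma,x)\,d\sigma=x^2$ and $\int\phi_j^2=\kappa_j^{1/2}/(2\chi_j\sqrt\pi)$ give ii). ■

**Lemma 3** *Assume (S), and either $\xi>\nu\xi_*$ or $\xi$ unimodal. Then w.h.p., for all $b$, $\mathcal O(b)$ is at least the number of active slices.*

**Proof –** By (V1), the slices of all directions have probability $1/H+o(1)$, uniformly. Let $O$ be a closed interval on which $\nu a<1$. On $\{Z\in O\}$, the density of $P_u$ with respect to the law of $X$ is at least $n^\eta/m$. By (V1) again, w.h.p. every slice $B$ without extreme points satisfies $\mathbb P(X\in B,Z\in O)\le n^{-\eta/2}$. If $\xi>\nu\xi_*$, we take $O=[z_-,z_+]$, and no slice is empty.

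If $\xi$ is unimodal, the inactive intervals $I_h$ are the first $e_-$ and the last $e_+$ ones. We can then choose $O=[o_-,o_+]$ such that
$$\mathbb P(Z<o_-)<(e_-+1)/H,\qquad\mathbb P(Z>o_+)<(e_++1)/H .$$
A slice $B$ is convex. By Brunn's theorem [15], the volume of its section at $Z=z$ is a quasi-concave function of $z$. Since $f$ is bounded above and below on $\mathcal X$,
$$\min\{\mathbb P(X\in B,Z<o_-),\ \mathbb P(X\in B,Z>o_+)\}\le C\,\mathbb P(X\in B,Z\in O).$$
Up to a set of probability $o(1)$, an empty slice thus lies in $\{Z<o_-\}$ or in $\{Z>o_+\}$. There is room for at most $e_-$ slices in the first set and $e_+$ in the second. ■

### 5.2 Proofs of main results

**Proof of Theorem 1 –** *Step 1: reduction to population quantities.* Fix $C_1$ and let $|\epsilon|\le C_1t^{-1/2}$. All bounds below hold w.h.p., uniformly in such $\epsilon$. Put $s:=(b_0+\epsilon)^\top x=z+O(|\epsilon|)$. By (V1), the cut points of the slices are $\zeta_h+O(|\epsilon|+n^{-1/3})$ on the scale of $s$.

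Since $me^{-t\{a(z)-1\}}=n^{1-\nu a(z)+o(1)}$, the inactive slices are empty for all these $\epsilon$, while each active slice $B$ has $mP_u(B)\ge n^\eta$. Hence $\mathcal O(b_\epsilon)$ is the number of active slices.

By (V1), in an active slice, the empirical distribution function of $s$ among the extreme points is within $n^{-\eta/3}$ of its counterpart under $P_u$. The Gini mean difference of a distribution function $F$ is $2\int F(1-F)$. Therefore
$$(1+|\epsilon|^2)^{1/2}\,\Gamma(b_\epsilon)=\sum_{h\text{ active}}G_h(\epsilon)+O(n^{-\eta/3}),$$
where $G_h(\epsilon)$ is the Gini mean difference of $s$ under $P_u$ conditioned on the $h$-th slice.

*Step 2: peak slices.* Outside a fixed neighborhood of $z_h^*$, both the slice and the set $\{Z\in I_h\}$ have relative mass $O(e^{-ct})$. Up to this error we may replace the conditional law by $P_{u,I_h}$. Then (3) gives
$$G_h(\epsilon)=\mathbb E|Z-Z'|+\epsilon^\top g_h+R_h(\epsilon)+O(e^{-ct}),\qquad g_h:=\mathbb E[\mathrm{sign}(Z-Z')(W-W')],$$
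with $R_h$ as in case (a) of Lemma 2. By (4), $\mathbb E|Z-Z'|\sim2(\pi\kappa_h^*t)^{-1/2}$. We pass to $\bar P_{u,I_h}$, condition on $(Z,Z')$ and expand $\mu$ at $z_h^*$. Since $A=o(t^{-1/2})$, this gives
$$g_h=\mathbb E[\mathrm{sign}(Z-Z')\{\mu(Z)-\mu(Z')\}]+O(A)=2(\pi\kappa_h^*t)^{-1/2}\mu'(z_h^*)+o(t^{-1/2}).$$

*Step 3: edge slices.* Suppose that $z_h^*$ is the left endpoint of $I_h$, so that $a':=a'(z_h^*)>0$. The other case is symmetric. Let $q$ be the density of $s$ under $\bar P_u$. We claim that, for $s$ and $s'$ in a small fixed neighborhood of $z_h^*$,
$$\ln\frac{q(s')}{q(s)}=-(s'-s)\big\{ta'+O(1+t|\epsilon|+t|s-z_h^*|+t|s'-z_h^*|)\big\}.\tag{5}$$
Take $x_1\in\mathcal X$ with $b_0^\top x_1=z_+$ if $s'>s$, and $b_0^\top x_1=z_-$ otherwise. For some $\sigma=O(|s'-s|)$, the contraction $x\mapsto x+\sigma(x_1-x)$ maps the section of $\mathcal X$ at level $s$ into the section at level $s'$. Its Jacobian on the section is $(1-\sigma)^{p-1}$. It changes $\ln(f\ell)$ by $O(|s'-s|)$ and $z$ by $(s'-s)\{1+O(|\epsilon|)\}$. This proves the lower bound in (5), and exchanging $s$ and $s'$ proves the upper bound.

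Let $s_0$ be the left cut point of the slice and $\delta:=|\epsilon|+1/t$, so that $s_0=z_h^*+O(\delta)$. For $0\le v\le\eta t$ with $\eta$ small, (5) yields
$$\big|q(s_0+v/t)/q(s_0)-e^{-a'v}\big|\le C\delta(1+v^2)e^{-a'v/2}.$$
The rest of the slice has relative mass $O(e^{-ct})$, because the maximizer $z_h^*$ is unique. The exponential law with rate $a'$ has Gini mean difference $1/a'$. Hence
$$G_h(\epsilon)=\frac{1+O(\delta+A)}{ta'}=\frac1{ta'}+O(|\epsilon|/t)+o(t^{-3/2}).$$

Steps 1 to 3 show that $\Gamma(b_0)=O(t^{-1/2})$ and
$$\Gamma(b_\epsilon)-\Gamma(b_0)=\sum_{h\in\mathcal H}\{\epsilon^\top g_h+R_h(\epsilon)\}+O(|\epsilon|/t+|\epsilon|^2)+o(t^{-3/2}).\tag{6}$$

*Step 4: localization.* For any $b$, some slice contains at least $m/H$ extreme points. By (2) and (V1), for a small $c$, no interval of length $c\vartheta_b$ contains more than half of their projections. Thus $\Gamma(b)\ge c\vartheta_b/4$ for all $b$, w.h.p.

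By (P) and Lemma 3, $\lambda\mathcal O(\widehat b)\ge\lambda\mathcal O(b_0)$. It follows that $\Gamma(\widehat b)\le\Gamma(b_0)+1/n$, so that $|\widehat\epsilon|\le C_1t^{-1/2}$ for a fixed $C_1$.

*Step 5: conclusion.* By (6) and Lemma 2 i),
$$c\sqrt t\,|\widehat\epsilon|^2\le Ct^{-1/2}|\widehat\epsilon|+o(t^{-3/2}),$$
hence $\widehat\epsilon=O(1/t)$. By Lemma 2 ii), uniformly for bounded $x\in b_0^\perp$,
$$\sqrt\pi\,t^{3/2}\{\Gamma(b_{x/t})-\Gamma(b_0)\}\to\sum_{h\in\mathcal H}\big\{2(\kappa_h^*)^{-1/2}x^\top\mu'(z_h^*)+(\kappa_h^*)^{1/2}x^\top\Sigma(z_h^*)x\big\}.$$
The penalty is constant on this range, and the limit is strictly convex with minimizer $\Delta$. Thus $t\widehat\epsilon\to\Delta$ in probability. ■

**Proof of Theorem 2 –** Let $s_n:=\ln y_n/\xi_*$, so that $s_n\sim\ln(1/\alpha_n)/a(z_0)$. By (A2),
$$\frac{S(y_n\mid x)}{\alpha_n}=\frac{\ell(z)}{\ell(z_0)}\,e^{-s_n\{a(z)-a(z_0)\}}\{1+O(A(y_n))\}.\tag{7}$$
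Let $N_k$ be the number of selected responses above $y_n$. Almost surely, the interval contains $y_n$ if and only if $k-\mathcal R<N_k\le k-\mathcal L$, and it lies above $y_n$ if $N_k>k-\mathcal L$. Let $q_\gamma$ be the standard normal quantile of order $(1+\gamma)/2$. By the central limit theorem, uniformly in $k\ge k_n$,
$$k-\mathcal L=k\alpha_n+\{q_\gamma+o(1)\}\sqrt{k\alpha_n},\qquad k-\mathcal R=k\alpha_n-\{q_\gamma+o(1)\}\sqrt{k\alpha_n}.\tag{8}$$

Define
$$B(\epsilon,l):=\{x\in\mathcal X;\ |(b_0+\epsilon)^\top(x-x_0)|\le l\},\qquad\Xi_n(\epsilon,l):=\mathbb E[S(y_n\mid X)\mid X\in B(\epsilon,l)]/\alpha_n .$$
For small $\epsilon$, this slab has probability of order $\min(l,1)$. The neighbors are the points of a slab $B(\widehat\epsilon,l_k)$, apart from at most $2p$ ties. We apply (V1) to the slabs and to their products with $(y_n,\infty)$. Uniformly in $k\ge k_n$, this gives $n\mathbb P(X\in B(\widehat\epsilon,l_k))\sim k$ and
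$$N_k/(k\alpha_n)=\{1+o_{\mathbb P}(1)\}\,\Xi_n(\widehat\epsilon,l_k)+o_{\mathbb P}(1).$$
By Theorem 1, $s_n\widehat\epsilon$ converges in probability to $\Delta':=\nu'\Delta/\{\nu a(z_0)\}$.

Consider deterministic sequences with $s_n\epsilon\to\Delta'$ and $s_nl\to\varrho\in[0,\infty]$. We use the coordinates $v:=(b_0+\epsilon)^\top(x-x_0)$ and $w$, in which $z-z_0=v-\epsilon^\top(x-x_0)$.

If $\varrho<\infty$, Lemma 1 shows that, given $X\in B(\epsilon,l)$, the variables $v/l$ and $w$ are asymptotically independent. The first is uniform on $[-1,1]$ and the second has the law of $W$ given $Z=z_0$. Since $a'/a=-\xi'/\xi$, (7) gives
$$\Xi_n(\epsilon,l)\to\Xi(x_0)\,\frac{\sinh\{\varrho a'(z_0)\}}{\varrho a'(z_0)},$$
where the ratio is 1 for $\varrho=0$.

If $\varrho=\infty$, put $l':=\min(l,\eta)$ and keep only the points with $l'/2\le|v|\le l'$ on the side where $a$ decreases. They carry a fixed fraction of the probability of the slab, so that $\Xi_n(\epsilon,l)\ge ce^{cs_nl'}\to\infty$.

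In case i) we have $s_nl_{k_n}\to0$, and the claim follows from (8). For ii), since $\sinh(x)/x\ge1$, a subsequence argument gives $\inf_l\Xi_n(\widehat\epsilon,l)\ge\Xi(x_0)-o_{\mathbb P}(1)$, and (8) concludes again. For iii), $\ln\Xi$ is a non-constant affine function on each hyperplane $\{z=z_0\}$ with $\xi'(z_0)\neq0$, and Fubini's theorem applies. ■

**Proof of Theorem 3 –** *Step 1: localization.* Let $F_b$ be the distribution function of $b^\top X$ and $U_b:=F_b(b^\top X)$. Put $\bar T(b):=\mathbb EK(|U_b-U_b'|)$, where $X$ and $X'$ are independent with law $P_u$.

By (V1), $\widehat F_b-F_b=O(n^{-\eta})$ uniformly. The kernel $K(|F_b(s)-F_b(s')|)$ has total variation at most 1 in each argument. Hence, by (V1) again, $\sup_b|T(b)-\bar T(b)|=O(n^{-\eta})$ w.h.p.

The law $P_u$ converges weakly to $\sum_j\omega_j\mathbb P(X\in\cdot\mid Z=z_j)$, which is carried by the interior of $\mathcal X$. Put $\Omega:=\sum_j\omega_j^2$. For a small $\delta$ and large $t$, the convex set $\mathcal X^\delta$ of points at distance at least $\delta$ from the boundary thus has $P_u$-mass at least $1-\Omega/8$. For $x,x'\in\mathcal X^\delta$ we have $|F_b(b^\top x)-F_b(b^\top x')|\ge c|b^\top(x-x')|$. Together with (2), this yields a constant $c_1>0$ such that, for all $b$,
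$$\mathbb P(|U_b-U_b'|\le c_1\vartheta_b)\le\Omega/2.\tag{9}$$

Call *clusters* the sets $\{|Z-z_j|\le\eta\}$, with $\eta$ small. They carry all of $P_u$ but $O(e^{-ct})$, and two points belong to the same cluster with probability $\Omega+o(1)$. Such pairs contribute $O(t^{-1/2})$ to $\bar T(b_0)$. By (9), they contribute at least $\Omega K(c_1\vartheta_b)/3$ to $\bar T(b)$. If $J=1$, it follows that for every $\tau$,
$$\bar T(b)-\bar T(b_0)\ge c\vartheta_b-Ct^{-1/2}.\tag{10}$$

Suppose now that $J>1$. There are $\vartheta_0,\tau_1>0$ such that, for $\vartheta_b\le\vartheta_0$, the values of $U_b$ in distinct clusters differ by at least $\tau_1$. Let $\tau\le\tau_0:=\min(\tau_1,c_1\vartheta_0)$. If $\vartheta_b\le\vartheta_0$, the pairs from distinct clusters contribute the same amount to $\bar T(b)$ and $\bar T(b_0)$, so (10) still holds. If $\vartheta_b>\vartheta_0$, then (9) gives $\bar T(b)\ge\tau(1-\Omega/2)/2$, whereas $\bar T(b_0)\to\tau(1-\Omega)/2$.

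In all cases, $|\widetilde\epsilon|\le C_1t^{-1/2}$ w.h.p. for a fixed $C_1$. From now on $\epsilon$ is restricted to this ball, and all bounds are uniform on it.

*Step 2: removal of the noise in the ranks.* Let $B^{ij}_\epsilon$ be the half-open slab of points whose projection on $b_\epsilon$ lies between those of $X_{(i)}$ and $X_{(j)}$. Let $\widehat\Pi$ be the empirical measure of $X_{(m+1)},\dots,X_{(n-1)}$. For a measure $\Pi'$, put $T_{\Pi'}(\epsilon):=m^{-2}\sum_{i,j}K(\Pi'(B^{ij}_\epsilon))$, so that $T(b_\epsilon)=T_{\widehat\Pi}(\epsilon)$.

A point $x$ can belong to $B_\epsilon^{ij}\triangle B_0^{ij}$ only if $z$ is within $C|\epsilon|$ of $b_0^\top X_{(i)}$ or of $b_0^\top X_{(j)}$. In particular, this set has volume $O(|\epsilon|)$. Since $K'$ is Lipschitz, (V1) and a Taylor expansion give
$$(T_{\widehat\Pi}-T_\Pi)(\epsilon)-(T_{\widehat\Pi}-T_\Pi)(0)=(\widehat\Pi-\Pi)\Psi_\epsilon+O\big(|\epsilon|\sqrt{\ln n/n}+\ln n/n\big),$$
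where
$$\Psi_\epsilon:=m^{-2}\sum_{i,j}K'(\Pi(B_0^{ij}))\,(\mathbb I_{B^{ij}_\epsilon}-\mathbb I_{B^{ij}_0}).$$
By (V1) for the extreme points, whose index has density at most $C\sqrt t$, we have w.h.p. $\sup_x|\Psi_\epsilon(x)|\le C(|\epsilon|+1/m)\ln n$.

Condition on the extreme points. The values of $\Psi_\epsilon$ at $n$ given points are determined by the signs of at most $nm$ affine functions of $\epsilon$. There are therefore at most $n^C$ such vectors of values. For each of them, keep the largest normalization $1/(|\epsilon|+1/m)$ with which it occurs. Symmetrization and the maximal inequality for finitely many Rademacher sums [2, Section 3] then give
$$\mathbb E\sup_\epsilon\frac{|(\widehat\Pi-\Pi)\Psi_\epsilon|}{|\epsilon|+1/m}\le C(\ln n)^{3/2}n^{-1/2}.$$
By (A4), the total error made in this step is $o_{\mathbb P}(|\epsilon|m^{-1/2}+m^{-1}t^{-1/2})$.

*Step 3: linearization of the ranks.* Let $\bar\Pi$ be the measure with density $\bar f(x):=f(x)\{1-\ell(z)e^{-ta(z)}\}/\mathbb P(Y\le u)$. This density differs from that of $\Pi$ by $O(A)$. Replacing $\Pi$ by $\bar\Pi$ therefore changes $T_\Pi(\epsilon)-T_\Pi(0)$ by $O(A|\epsilon|)$.

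The Lipschitz constant of $\bar f$ on $\mathcal X$ is bounded in $t$, so Lemma 1 applies to it. With $V$ and $D$ as in case (b),
$$\begin{aligned}\bar\Pi\{x';\ b_\epsilon^\top x'\le b_\epsilon^\top x\}&=V(x)+\iint_z^{z+\epsilon^\top(w-w')}\bar f_{z'}(w')\,dz'\,dw'\\&=V(x)+\epsilon^\top D(x)+O\big(|\epsilon|\min\{1,|\epsilon|/d(z)\}\big).\end{aligned}$$
The remainder is at most $C|\epsilon|^2/\max\{d(z),1/n\}+C/n$. Under $P_u$, the expectation of $1/\max\{d(Z),1/n\}$ is $O(1+e^{-ct}\ln n)=O(1)$. The average remainder over the extreme points is thus $O_{\mathbb P}(|\epsilon|^2+1/n)$.

The function $v\mapsto K(|v|)-|v|$ has a Lipschitz derivative. By (3),
$$K(|v+e|)-K(|v|)=e\,K'(|v|)\,\mathrm{sign}(v)+\Lambda(v,e)+O(e^2).$$
Let $(V_i,D_i)$ be the value of $(V,D)$ at $X_{(i)}$. Collecting the previous bounds,
$$T(b_\epsilon)-T(b_0)=\epsilon^\top\widehat g+\widehat R(\epsilon)+O_{\mathbb P}(|\epsilon|^2+A|\epsilon|)+o_{\mathbb P}(|\epsilon|m^{-1/2}+m^{-1}t^{-1/2}),\tag{11}$$
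where
$$\widehat g:=\frac1{m^2}\sum_{i\neq j}K'(|V_i-V_j|)\,\mathrm{sign}(V_i-V_j)(D_i-D_j),\qquad\widehat R(\epsilon):=\frac1{m^2}\sum_{i\ne j}\Lambda(V_i-V_j,\epsilon^\top(D_i-D_j)).$$

*Step 4: the rate.* Under $\bar P_u$ we have $\mathbb E(D\mid V)=0$. This is the point at which the bias of Theorem 1 disappears. The bounded $U$-statistic $\widehat g$ therefore has mean $O(A)$, and $\widehat g=O_{\mathbb P}(m^{-1/2}+A)$.

Consider the functions $(v,d)\mapsto\Lambda(v,\epsilon^\top d)/|\epsilon|$ with $0<|\epsilon|\le l$. Their subgraphs are Boolean combinations of a bounded number of half-spaces, and on the relevant range they have the envelope $C\,\mathbb I\{|v|\le Cl\}$. By (V2) and the density bound in Lemma 2,
$$\sup_{0<|\epsilon|\le l}|\widehat R(\epsilon)-R(\epsilon)|/|\epsilon|=O_{\mathbb P}\big\{(l\sqrt t/m)^{1/2}+1/m\big\}.\tag{12}$$
Take $l=C_1t^{-1/2}$. Then (11) and Lemma 2 i) give
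$$c\sqrt t\,|\widetilde\epsilon|^2\le O_{\mathbb P}\big\{|\widetilde\epsilon|(m^{-1/2}+A)+|\widetilde\epsilon|^2+m^{-1}t^{-1/2}\big\}.$$
Since $A\le A_n$, the first claim follows.

*Step 5: the limit law.* Assume $\sqrt mA_n\to0$. By (11), (12) and Lemma 2 ii), uniformly for bounded $x\in b_0^\perp$,
$$m\sqrt t\,\{T(b_{x/\sqrt{mt}})-T(b_0)\}=x^\top\sqrt m\,\widehat g+\pi^{-1/2}x^\top M_1x+o_{\mathbb P}(1).$$
As $\sqrt{mt}\,\widetilde\epsilon$ and $\sqrt m\,\widehat g$ are tight, we obtain $\sqrt{mt}\,\widetilde\epsilon=-(\sqrt\pi/2)M_1^{-1}\sqrt m\,\widehat g+o_{\mathbb P}(1)$.

By the Hájek projection,
$$\sqrt m\,\widehat g=\frac2{\sqrt m}\sum_ih_t(V_i)D_i+o_{\mathbb P}(1),\qquad h_t(v):=\mathbb E[K'(|v-V'|)\,\mathrm{sign}(v-V')].$$
The summands are bounded and have mean $O(A)$. Let $\Phi_j$ be the distribution function of $\phi_j$. By (4), and since distinct clusters are at least $\tau$ apart, $h_t(v_j+s/\sqrt t)\to\omega_j\{2\Phi_j(s)-1\}$. The covariance matrix of $h_t(V)D$ thus tends to $M_2/3$. Lindeberg's theorem gives $\sqrt m\,\widehat g\to\mathcal N(0,4M_2/3)$, which completes the proof. ■

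**Proof of Theorem 4 –** i) On $\mathcal P_\rho$ we have $A_n\le C(\beta_n\sqrt{\ln n})^\rho\le Cm^{-1/2}$, so the bound of Theorem 3 is $O(\delta_n)$.

It remains to check uniformity. The constants in Steps 1 to 4 of the previous proof depend only on $f$, $\xi$, $\tau$, the bound on $A$, and the distance from the $z_j$ to the ends of the range of the index. Two compactness arguments were also used, in Lemma 2 i) and in the choice of $\delta$ for (9). Both remain valid when the true direction converges in $\mathcal B$ along the sequence considered, because the law of $X$ given $b^\top X=z$ is weakly continuous in $(b,z)$ at interior levels $z$.

ii) We use the variable $s=\ln y/\xi_*\geq0$. Let $\mathbb P_0$ have direction $b_0$ and $r=0$, so that its conditional hazard rate is $a(z)$. Take $b\in\mathcal B$ with $|b-b_0|=\varepsilon$ small, and put
$$L:=\ln(1/\varepsilon),\qquad\varrho(z):=\min_j|z-z_j|,\qquad\eta_x:=\varepsilon L\{\varrho(z)+L^{-1/2}\},\qquad\Upsilon_x:=a(b^\top x)-a(z).$$
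By (A3), $|\Upsilon_x|\le C\varepsilon\{\varrho(z)+\varepsilon\}\le C\eta_x/L$ and $a(z)-1\ge c\varrho^2(z)$.

Define $s_x$ by $e^{-\rho s_x}=C_0\eta_x$, where $C_0$ is a large constant. For small $\varepsilon$, we have $L/(2\rho)\le s_x\le L/\rho$. Let $\mathbb P_1$ have design $f$ and conditional cumulative hazard
$$a(z)s+\Upsilon_x\,s\min\{1,(s-s_x)_+\}.$$
Its hazard rate equals $a(z)$ for $s<s_x$ and differs from $a(z)$ by at most $C\eta_x$ afterwards. In particular it is positive.

With respect to the direction $b$, the remainder of $\mathbb P_1$ vanishes for $s\ge s_x+1$. For smaller $s$ it is at most $C\eta_x$, where $C$ does not depend on $C_0$. This is at most $e^{-\rho s}$ when $C_0$ is large. Hence $\mathbb P_1\in\mathcal P_\rho$.

For hazard rates $h_0$ and $h_1$, the Kullback–Leibler divergence is $\int S_0\{h_1-h_0-h_0\ln(h_1/h_0)\}$, where $S_0$ is the survival function of $h_0$. Given $X=x$, it is thus at most
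$$C\eta_x^2e^{-a(z)s_x}\le C\eta_x^{2+1/\rho}e^{-cL\varrho^2(z)}.$$
Integrating in $z$, we find $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C(\varepsilon\sqrt L)^{2+1/\rho}L^{-1/2}$. For $\varepsilon=2c\delta_n$ with $c$ small enough, $n\,\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le1/2$. Pinsker's inequality and the two-point bound [16, Chapter 2] conclude. ■

**Proof of Corollary 1 –** We keep the notation of the proof of Theorem 2 and write $k=k_n$. Let $B_0:=B(0,l)$ have probability $k/n$, and let $\widetilde B:=B(\widetilde\epsilon,\widetilde l)$ be the slab of the selected neighbors. By Theorem 3, $|\widetilde\epsilon|=o_{\mathbb P}\{k/(n\ln n)\}$. By (V1), $|\widetilde l-l|\le C(|\widetilde\epsilon|+\sqrt{k\ln n}/n)$. Since $k\ge1/\alpha_n$ grows polynomially, the set $\widetilde B\triangle B_0$ has probability $o_{\mathbb P}\{k/(n\ln n)\}$.

Put $\mathcal S(B):=\sum_i\mathbb I_B(X_i)(\mathbb I\{Y_i>y_n\}-\alpha_n)$, so that $N_k-k\alpha_n=\mathcal S(\widetilde B)+O(1)$. On $\widetilde B\cup B_0$, (7) and (1) give
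$$S(y_n\mid x)/\alpha_n=1+o\{(k\alpha_n)^{-1/2}\}.$$
Lindeberg's theorem then shows that $\mathcal S(B_0)/\sqrt{k\alpha_n}\to\mathcal N(0,1)$.

Finally, we apply (V1) to $\widetilde B\setminus B_0$, to $B_0\setminus\widetilde B$ and to their products with $(y_n,\infty)$. This yields
$$\mathcal S(\widetilde B)-\mathcal S(B_0)=o_{\mathbb P}(\sqrt{k\alpha_n})+O_{\mathbb P}(\ln n)=o_{\mathbb P}(\sqrt{k\alpha_n}).$$
The result follows from (8). ■
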